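\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\hG}{\widehat{\Gamma}}

\begin{document}

\title{Bandit Online Clustering with Optimal Sample Complexity\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-linkage clustering of $M$ bandit arms with $d$-dimensional sub-Gaussian observations, with error probability at most $\delta$. Let $L=\log(1/\delta)$. For fixed $d$, Chandran, Reddy and Bhashyam showed that $(2+o(1))T^*L$ samples suffice on average, where $T^*$ is the Gaussian characteristic time. Later work removed the factor $2$, again for fixed $d$. We determine the exact leading term with no restriction on $d$. For given pairwise distances between the means, the optimal worst-case expected sample complexity is $(1+o(1))T^*_{d/L}L$ as $\delta\to0$, uniformly in $d$. The constant $T^*_\rho$ is defined through a matrix divergence that has a closed form. It equals $T^*$ at $\rho=0$, is strictly increasing, and grows like $\sqrt\rho$. Thus the classical constant is attainable if and only if $d=o(L)$. The lower bound already holds for Gaussian arms. It is matched by one algorithm, Gram-matrix Bandit Online Clustering (GBOC), which does not know the distances and is valid for all sub-Gaussian arms. We also show that the original algorithm needs $\Omega(d\log d)$ samples, whereas GBOC needs $O(L+\sqrt{dL})$.
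\end{abstract}

\begin{IEEEkeywords}
Multi-armed bandit, online clustering, high dimension, sample complexity, noncentral Wishart distribution.
\end{IEEEkeywords}

\section{Introduction}

Many clustering tasks concern items that can be examined only through repeated noisy measurements. A retailer who wants to segment customers, for instance, sees their ratings and not their preferences. Measurements are costly, so it pays to choose the next item to measure in the light of the data already collected. Each measurement may also be a long vector, such as a profile of ratings or an image.

Bandit Online Clustering (BOC) models this task \cite{yang}. Each item is an arm that produces i.i.d.\ vectors in $\R^d$. The learner pulls one arm at a time and must stop with the correct partition, except with probability $\delta$. Chandran, Reddy and Bhashyam \cite{crb} studied the version in which the target is the single-linkage (SLINK) partition of the means $\mu$. Their main result \cite[Theorem 4]{crb} is that, for multivariate Gaussian and sub-Gaussian arms, the stopping time of their Average Tracking algorithm (ATBOC) satisfies
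\begin{equation}\label{eq:old}
\limsup_{\delta\to0}\frac{\EE[\tau_\delta]}{\log(1/\delta)}\le 2T^*(\mu).
\end{equation}
Here $T^*(\mu)$ is the slope of their lower bound for Gaussian arms, which they denote by $T^*_{mod}(\mu)$ in the sub-Gaussian case.

The limit in \eqref{eq:old} is taken with $d$ fixed, and $T^*(\mu)$ does not depend on $d$ once $d\ge M-1$. Such a statement describes the regime in which $\log(1/\delta)$ is much larger than $d$. Yet $\log(1/\delta)$ is below $14$ for $\delta=10^{-6}$, while the images clustered in \cite{crb} have $784$ coordinates before dimension reduction. In this paper we find the optimal constant for every relative size of $d$ and $\log(1/\delta)$.

\subsection{Related Work}

Characteristic times such as $T^*(\mu)$ go back to Chernoff \cite{chernoff}, and to Garivier and Kaufmann \cite{gk} for bandits. Yang, Zhong and Tan \cite{yang} obtained an asymptotically optimal BOC algorithm when the arms of a cluster share one mean. For single linkage, the authors of \cite{crb} later proposed the EBC algorithm \cite{ebc}, whose slope can be made arbitrarily close to the optimal one for regular parametric families on a compact parameter set. Degenne and Serr\'e \cite{ds} identified the optimal first-order constant of bandit identification in general models, and showed that adaptive sampling does not beat the best fixed design. In all these results the model, and hence $d$, is fixed as $\delta\to0$. The stopping thresholds of \cite{crb} and \cite{ebc} both contain a multiple of $d\sum_m\log N_m(t)$, where $N_m(t)$ counts the pulls of arm $m$.

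The closest work in high dimension is by Thuot, Carpentier, Giraud and Verzelen \cite{thuot}. For balanced clusters of identical means at mutual distance at least $\Delta$, they proved that the minimax budget has order
\[
M+\frac{\sigma^2}{\Delta^2}\Big[M\log(M/\delta)+\sqrt{dKM\log(M/\delta)}\Big].
\]
The order $\sqrt{d\log(1/\delta)}$ is therefore known in that model, as it is in Gaussian signal detection \cite{ingster}. Their result is non-asymptotic in all parameters, but holds up to unspecified constants. We keep $M$, $K$ and the distances fixed, allow distinct means inside a cluster, and obtain the exact constant.

Several of our tools are borrowed. Unbiased estimates of squared distances and random priors on the means both appear in \cite{thuot}, and the $U$-statistic that we use is that of Chen and Qin \cite{chenqin}. Comparing a diagonal-free sub-Gaussian quadratic form with its Gaussian counterpart is a known route to the Hanson--Wright inequality \cite{rv,ziemann}. Planning an experiment from a short pilot sample goes back to Kiefer and Sacks \cite{ks}. Our lower bound uses the Hunt--Stein averaging argument \cite{lr} and Cram\'er's change of measure \cite{dz}. The likelihood ratios in it are finite-rank spherical integrals, relatives of those studied in \cite{gh}. We need estimates that are uniform in $d$, and prove them directly.

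\subsection{Our Contributions}

Write $L=\log(1/\delta)$.
\begin{itemize}
\item We define a dimension-dependent characteristic time $T^*_\rho$ and prove that every $\delta$-probably correct algorithm needs $(1-o(1))T^*_{d/L}L$ samples on some rigid motion of the given means, uniformly in $d$ (Theorem~\ref{thm:lower}).
\item We propose GBOC, which is $\delta$-probably correct for all sub-Gaussian arms (Theorem~\ref{thm:pc}) and uses at most $(1+o(1))T^*_{d/L}L$ samples on average, uniformly in $d$ (Theorem~\ref{thm:upper}). For fixed $d$ this is \eqref{eq:old} without the factor $2$.
\item We deduce that the slope $T^*(\mu)$ is attainable exactly when $d=o(L)$, and we find the sharp constant in front of $\sqrt{dL}$ when $d/L\to\infty$ (Corollary~\ref{cor:main}). For three arms this constant is $6\sqrt6\,\sigma^2/\Delta$, where $\Delta$ is the gap between the two smallest squared distances.
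\item We show that ATBOC is worse than GBOC by an unbounded factor as soon as $d\log d/L\to\infty$ (Theorem~\ref{thm:atboc}).
\end{itemize}

\subsection{Paper Organization and Notation}

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:alg} describes GBOC and its guarantees. Section~\ref{sec:compare} compares it with ATBOC, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $|x|=\sum_mx_m$ for $x\in\R_+^M$. The simplex is $\mathcal P_M=\{w\in\R_+^M:|w|=1\}$. The symbols $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_\infty$ denote the Euclidean (Frobenius) norm, the operator norm and the largest absolute entry. PSD means positive semidefinite, and $O(d)$ is the orthogonal group. Positive constants $c,C,C_0,\dots$ may depend on $M$, $K$ and the distances between the means, but never on $d$, $\delta$ or the noise laws.

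\section{System Model and Preliminaries}\label{sec:model}

\subsection{Clustering problem setup}

There are $M$ arms and a known number $K$ of clusters, with $2\le K\le M-1$. The $i$-th pull of arm $m$ returns $X_{m,i}\in\R^d$. All samples are independent, and those of arm $m$ have a common law $\nu_m$ with mean $\mu_m$. The instance $\nu=(\nu_m)_m$ is \emph{sub-Gaussian} if
\[
\EE\exp\langle v,X_{m,1}-\mu_m\rangle\le\exp(\sigma^2\|v\|^2/2)\qquad\text{for all }v\in\R^d,\ m\in[M].
\]
It is \emph{Gaussian} if $\nu_m=\mathcal N(\mu_m,\sigma^2I)$ for all $m$, and we then write $\PP_\mu$ and $\EE_\mu$. The parameter $\sigma$ is known, and we rescale so that $\sigma=1$. We regard $\mu$ as the $M\times d$ matrix with rows $\mu_m$.

\subsection{Cluster distances and the Gram matrix}

Put $k=M-1$. Let $E=[\,I_k\mid-\one\,]\in\R^{k\times M}$, with columns $e_1,\dots,e_M$. The \emph{Gram matrix} of $\mu$ is
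\[
\Gamma(\mu)=E\mu\mu^TE^T,\qquad\text{that is,}\quad\Gamma(\mu)_{ij}=\langle\mu_i-\mu_M,\mu_j-\mu_M\rangle.
\]
It determines the pairwise distances and is determined by them. It ranges over the set $\mathcal G_d$ of PSD $k\times k$ matrices of rank at most $d$. The \emph{realizations} of $\Gamma\in\mathcal G_d$ are the $\mu$ with $\Gamma(\mu)=\Gamma$. Any two of them differ by a rigid motion of $\R^d$.

SLINK starts from singletons and repeatedly merges the two clusters that contain the closest pair of arms not yet together, until $K$ clusters are left. Ties are broken by a fixed rule on the indices. The resulting partition depends only on $\Gamma$, and we denote it by $\mathcal C(\Gamma)$. The set of alternatives is
\[
\Alt_d(\Gamma)=\{\Gamma'\in\mathcal G_d:\mathcal C(\Gamma')\ne\mathcal C(\Gamma)\}.
\]
It is non-empty, and it depends on $d$ only through $\min(d,k)$.

\subsection{Separation assumption for clusters}

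Given means and a partition, let $d_{\rm INTER}$ be the least distance between arms in different clusters. Let $d_{\rm INTRA}$ be the largest, over all splits of a cluster into two non-empty parts, of the least distance between the parts. If $d_{\rm INTRA}<d_{\rm INTER}$, then SLINK returns that partition. As in \cite{crb}, we assume that the true means satisfy this inequality for $\mathcal C(\Gamma)$, and we call such a $\Gamma$ \emph{separated}. The inequality survives small perturbations. Hence a separated $\Gamma$ is at positive distance from $\Alt_k(\Gamma)$, which contains every $\Alt_d(\Gamma)$.

\subsection{Clustering algorithm and performance metric}

An algorithm chooses arms adaptively, possibly at random. It stops after $\tau_\delta$ pulls and declares a partition $\hat\bc$. We write $N(t)=(N_m(t))_m$ for the numbers of pulls up to time $t$.

\begin{definition}
An algorithm is $\delta$-PC (probably correct) on a class of instances if, for every instance in the class whose Gram matrix $\Gamma$ is separated, $\PP[\tau_\delta<\infty]=1$ and $\PP[\hat\bc\ne\mathcal C(\Gamma)]\le\delta$.
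\end{definition}

The performance metric is $\EE[\tau_\delta]$. We take $\delta\le1/e$ and use throughout
\begin{equation}\label{eq:scale}
L=\log(1/\delta),\qquad s=\sqrt{L(L+d)},\qquad\eta=L/s\in(0,1).
\end{equation}
Note that $L\le s\le L+d$.

\section{Lower Bound}\label{sec:lower}

We first define the quantity that replaces $T^*(\mu)$. For an allocation $x\in\R_+^M$, let $W(x)$ be the $k\times k$ matrix with entries $x_i\,1_{\{i=j\}}-x_ix_j/|x|$, with $W(0)=0$. For every matrix $v$ with rows $v_1,\dots,v_M$,
\begin{equation}\label{eq:W}
\tr\big[(Ev)^TW(x)Ev\big]=\min_z\sum_mx_m\|v_m-z\|^2.
\end{equation}
Thus $W(x)$ is PSD, continuous, homogeneous of degree one and nondecreasing in $x$. If all $x_m>0$, then $W(x)^{-1}=\sum_me_me_m^T/x_m$. For a symmetric matrix $\Gamma$, put
\[
\Omega(x,\Gamma)=W(x)^{1/2}\,\Gamma\,W(x)^{1/2}.
\]

Let $g(z)=-\log(1-z)-z\ge0$ for $z<1$. For $\rho\ge0$, symmetric $A$, PSD $B$ and symmetric $\Theta\prec I$, define
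\begin{align}
\Phi_\rho(\Theta;A,B)&=\tfrac12\tr[\Theta(A-B)]-\tfrac12\tr[\Theta^2(I-\Theta)^{-1}B]-\tfrac\rho2\tr g(\Theta),\label{eq:Phi}\\
J_\rho(A,B)&=\sup_{\Theta\prec I}\Phi_\rho(\Theta;A,B).\notag
\end{align}
To interpret $J$, suppose that Gaussian arms are pulled $n=(n_m)_m$ times, and let $\bar X$ be the matrix of sample means. With $Y=W(n)^{1/2}E\bar X$, the matrix $YY^T$ is noncentral Wishart with mean $\Omega(n,\Gamma)+dI$. The number $J_d(A,B)$ is the Cram\'er transform, at the point $A+dI$, of the noncentral Wishart law with mean $B+dI$.

\begin{lemma}\label{lem:closed}
Let $A,B$ be PSD and $\rho>0$. Let $z_1,\dots,z_k$ be the eigenvalues of $(A+\rho I)B$, and put $r_i=\sqrt{\rho^2+4z_i}$. Then
\begin{equation}\label{eq:closed}
2J_\rho(A,B)=\tr(A+B)+k\rho-\rho\log\det(A+\rho I)-\sum_{i=1}^k\Big(r_i-\rho\log\frac{\rho+r_i}2\Big).
\end{equation}
For every $\ell\ge1$ and $a,b\in\R^{k\times\ell}$,
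\begin{equation}\label{eq:bures}
2J_0(aa^T,bb^T)=\min_{U\in O(\ell)}\|aU-b\|^2.
\end{equation}
Moreover, $J_\rho(A,B)$ is jointly continuous in $\rho\ge0$ and PSD $A,B$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:closed}.\end{proof}

The right side of \eqref{eq:bures} is the squared Bures--Wasserstein distance \cite{bjl}. We now define
\begin{equation}\label{eq:T}
\psi_\rho(x,\Gamma)=\inf_{\Gamma'\in\Alt_d(\Gamma)}J_\rho\big(\Omega(x,\Gamma),\Omega(x,\Gamma')\big),\qquad
T^*_\rho(\Gamma)=\inf\big\{|x|:x\in\R_+^M,\ \psi_\rho(x,\Gamma)\ge1\big\}.
\end{equation}
Like $T^*(\mu)$, these quantities also depend on $\min(d,k)$ through the set of alternatives. We suppress this in the notation.

\begin{lemma}\label{lem:T}
Fix $\min(d,k)$ and a separated $\Gamma\in\mathcal G_d$.
\begin{enumerate}
\item The map $\rho\mapsto T^*_\rho(\Gamma)$ is finite, positive, continuous and strictly increasing on $[0,\infty)$.
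\item For every realization $\mu$ of $\Gamma$, the value at zero is the characteristic time of \cite{crb}:
\[
T^*_0(\Gamma)=T^*(\mu):=\Big[\sup_{w\in\mathcal P_M}\ \inf_{\lambda:\,\Gamma(\lambda)\in\Alt_d(\Gamma)}\ \frac12\sum_mw_m\|\mu_m-\lambda_m\|^2\Big]^{-1}.
\]
\item As $\rho\to\infty$,
\[
\frac{T^*_\rho(\Gamma)}{\sqrt\rho}\to T^*_{\rm hd}(\Gamma):=2\Big[\sup_{w\in\mathcal P_M}\ \inf_{\Gamma'\in\Alt_d(\Gamma)}\|\Omega(w,\Gamma-\Gamma')\|\Big]^{-1}\in(0,\infty).
\]
\item If $M=3$, $K=2$ and $d\ge2$, then $T^*_{\rm hd}(\Gamma)=6\sqrt6/\Delta$, where $\Delta$ is the second smallest squared distance minus the smallest. The supremum in part 3 is then attained by uniform sampling.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:T}.\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Gamma$ be separated and $\epsilon\in(0,1)$. There are $\delta_0=\delta_0(\Gamma,\epsilon)>0$ and $c=c(\Gamma)>0$ such that the following hold for all $\delta\le\delta_0$, all $d\ge\rank\Gamma$, and every algorithm that is $\delta$-PC on the Gaussian instances in $\R^d$.
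\begin{enumerate}
\item Some realization $\mu$ of $\Gamma$ satisfies
\[
\PP_\mu\big[\tau_\delta\ge(1-\epsilon)\,T^*_{d/L}(\Gamma)\,L\big]\ge1-\epsilon.
\]
\item Every realization $\mu$ of $\Gamma$ satisfies $\EE_\mu[\tau_\delta]\ge c\sqrt{L(L+d)}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}\label{rem:inv}
The realizations of $\Gamma$ are the same clustering problem written in different coordinates. If an algorithm is unaffected when one rigid motion is applied to all its samples, then the law of $\tau_\delta$ is the same at all of them, and part 1 holds at every realization. The algorithm of the next section has this property.
\end{remark}

\section{Gram-Matrix Bandit Online Clustering (GBOC) Algorithm and its performance}\label{sec:alg}

When $d\gg L$, a budget of order $\sqrt{dL}$ is too small to estimate the means, so GBOC estimates only $\Gamma$. Let $n\in\mathbb N^M$ with all $n_m\ge2$. Let $\bar X_m$ be the mean of the first $n_m$ samples of arm $m$, and put
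\begin{equation}\label{eq:est}
V_m=\frac1{n_m-1}\sum_{i=1}^{n_m}\|X_{m,i}-\bar X_m\|^2,\qquad
\hG(n)=E\bar X\bar X^TE^T-\sum_{m=1}^M\frac{V_m}{n_m}\,e_me_m^T.
\end{equation}
The matrix $\hG(n)$ is symmetric but need not be PSD. Arms are pulled in blocks of $u$ samples, where
\[
q=\lceil L^{1/5}\rceil,\qquad u=\lceil s/q\rceil+2q.
\]
For $n\in(u\mathbb N)^M$, let $\ell(n)=|n|/u$ be the number of blocks. Let $\mathcal N=\{u,2u,\dots,q^2u\}^M$. The pseudocode is Algorithm~\ref{alg}.

\begin{algorithm}
\caption{GBOC}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\delta,d,M,K$
\STATE Pull each arm $u$ times and set $\widetilde\Gamma=\hG(u\one)$.
\STATE Call $n\in\mathcal N$ \emph{safe} if $Z(n,G)\ge\beta(n)$ for every symmetric $G$ with $\|G-\widetilde\Gamma\|_\infty\le2/q$.
\STATE Let $n$ be a safe vector with least $|n|$, or $n=u\one$ if none is safe. Set $i=0$.
\STATE Pull each arm $m$ until it has $n_m$ samples.
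\WHILE{$Z(n,\hG(n))<\beta(n)$}
\STATE Set $i\leftarrow i+1$ and $n\leftarrow n^{(i)}:=2^iq^2u\,\one$. Pull each arm $m$ until it has $n_m$ samples.
\ENDWHILE
\STATE \textbf{Output:} a partition $\hat\bc$ that maximizes $Z_{\bc}(n,\hG(n))$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Description}

\subsubsection{Sampling Rule}
A pilot sample of one block per arm costs $o(s)$ pulls. The algorithm then commits to the cheapest allocation that leads to stopping whenever the final estimate stays near the pilot estimate (Lines 3--5). If the plan fails, it samples uniformly with doubling sizes (Line 7). We do not average allocations as ATBOC does. That step rests on the concavity of $\psi_0(\cdot,\Gamma)$, whereas for $\rho>0$ the function $\psi_\rho(\cdot,\Gamma)$ grows faster than linearly along rays.

\subsubsection{Stopping Rule}
Let $\mathcal H(n)$ be the finite set of symmetric $k\times k$ matrices $H$ with entries in $\ell(n)^{-1}\mathbb Z$ such that $\|H\|_{\op}\le q$ and $\eta H\prec I$. For a partition $\bc$ into $K$ clusters and a symmetric matrix $G$, define
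\begin{align}
Z_{\bc}(n,G)&=\inf_{\Gamma'\in\mathcal G_d:\ \mathcal C(\Gamma')\ne\bc}\ \ \max_{H\in\mathcal H(n)}\Phi_d\big(\eta H;\Omega(n,G),\Omega(n,\Gamma')\big),\qquad Z(n,G)=\max_{\bc}Z_{\bc}(n,G),\label{eq:Z}\\
\beta(n)&=L+Mq^3+(M^2+1)\log\big(q\,\ell(n)\big).\notag
\end{align}
The algorithm stops when $Z(n,\hG(n))\ge\beta(n)$. On $\mathcal N$ the threshold is $L+O(L^{3/5})$, whatever the dimension. The rule is justified by the following inequality, which transfers the Wishart exponent to sub-Gaussian arms without losing a constant factor.

\begin{lemma}\label{lem:mgf}
Consider a sub-Gaussian instance with Gram matrix $\Gamma$. Let $n$ be deterministic with $n_0:=\min_mn_m\ge2$. If $\Theta\prec I$ and $\|\Theta\|_{\op}\le(n_0-1)/2$, then
\[
\log\EE\exp\Phi_d\big(\Theta;\Omega(n,\hG(n)),\Omega(n,\Gamma)\big)\le\frac{Md\,\|\Theta\|_{\op}^2}{2(n_0-1)}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:mgf}.\end{proof}

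\subsubsection{Declaration Rule}
The output is a partition that attains the maximum in \eqref{eq:Z}. At the stopping time, every Gram matrix with a different partition has been rejected by some $H\in\mathcal H(n)$.

\subsection{GBOC Algorithm Performance}

\begin{theorem}\label{thm:pc}
For every $d\ge1$ and $\delta\le1/e$, GBOC is $\delta$-PC on the sub-Gaussian instances in $\R^d$. Its expected stopping time is finite on every separated instance.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pc}.\end{proof}

\begin{theorem}[Expected sample complexity upper bound]\label{thm:upper}
Let $\Gamma$ be separated and $\epsilon>0$. There is $\delta_0=\delta_0(\Gamma,\epsilon)>0$ such that, for all $\delta\le\delta_0$, all $d\ge\rank\Gamma$, and every sub-Gaussian instance in $\R^d$ with Gram matrix $\Gamma$, GBOC satisfies
\[
\EE[\tau_\delta]\le(1+\epsilon)\,T^*_{d/L}(\Gamma)\,L.
\]
\end{theorem}
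\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Fix either the Gaussian class or the sub-Gaussian class in $\R^d$. Let $\mathrm{OPT}(\delta,d,\Gamma)$ be the infimum, over algorithms that are $\delta$-PC on the class, of the supremum of $\EE[\tau_\delta]$ over the instances in the class with Gram matrix $\Gamma$. Theorems~\ref{thm:lower}--\ref{thm:upper} and Lemma~\ref{lem:T} give our main conclusion.

\begin{corollary}\label{cor:main}
For every separated $\Gamma$, and for both classes,
\[
\lim_{\delta\to0}\ \sup_{d\ge\rank\Gamma}\ \left|\frac{\mathrm{OPT}(\delta,d,\Gamma)}{T^*_{d/L}(\Gamma)\,L}-1\right|=0.
\]
In particular, let $\delta\to0$ with $d=d(\delta)$.
\begin{enumerate}
\item $\mathrm{OPT}\sim T^*(\mu)L$ if and only if $d/L\to0$.
\item If $d/L\to\rho\in(0,\infty)$, then $\mathrm{OPT}\sim T^*_\rho(\Gamma)L$, and $T^*_\rho(\Gamma)>T^*(\mu)$.
\item If $d/L\to\infty$, at any speed, then $\mathrm{OPT}\sim T^*_{\rm hd}(\Gamma)\sqrt{dL}$.
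\end{enumerate}
\end{corollary}

\begin{remark}
The same results hold in the model of \cite{yang,thuot}, where the means take exactly $K$ distinct values and the clusters are the groups of equal means. One restricts $\mathcal G_d$ to such configurations in \eqref{eq:T} and \eqref{eq:Z}. Indeed, the proof of Corollary~\ref{cor:main} uses only that the partition is a function of $\Gamma$, that the error constraint applies at the alternatives, and that the alternatives form a non-empty set at positive distance from $\Gamma$. The last property holds because a configuration close to $\mu$ refines the partition of $\mu$, and both partitions have $K$ parts.
\end{remark}

\section{Comparison with ATBOC}\label{sec:compare}

ATBOC-Gauss, ATBOC-subGauss and LUCBBOC \cite{crb} share one stopping rule. With $\hat\mu(t)$ the empirical means, they stop at the first $t\ge1$ such that
\begin{equation}\label{eq:atboc}
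\inf_{\lambda:\ \Gamma(\lambda)\in\Alt_d(\Gamma(\hat\mu(t)))}\ \frac12\sum_mN_m(t)\|\hat\mu_m(t)-\lambda_m\|^2\ \ge\ 2L+d\sum_m\log(N_m(t)+1).
\end{equation}

\begin{theorem}\label{thm:atboc}
Let $\Gamma$ be separated. Under the stopping rule \eqref{eq:atboc},
\[
\PP_\mu\Big[\tau_\delta\ge\frac{d\log d}{50\tr\Gamma}\Big]\to1\qquad\text{as }d\to\infty,
\]
uniformly over $\delta$, over the sampling rule, and over the realizations $\mu$ of $\Gamma$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:atboc}.\end{proof}

GBOC uses $O(L+\sqrt{dL})$ samples. So, as $\delta\to0$, the ratio of the two expected sample complexities diverges whenever $d\log d/L\to\infty$. This includes dimensions such as $d\sim L/\sqrt{\log L}$, for which GBOC still has slope $T^*(\mu)$.

This comparison concerns samples only. GBOC searches over partitions, allocations and the set $\mathcal H(n)$, all of which are at least exponentially large in $M$. We make no claim of computational efficiency.

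\section{Conclusion and future directions}\label{sec:conclusion}

We have determined the leading term of the sample complexity of bandit single-linkage clustering uniformly in the dimension. The classical characteristic time is the endpoint $\rho=0$ of a curve $T^*_\rho$, and one algorithm attains the whole curve for all sub-Gaussian arms.

Our results keep $M$, $K$ and the distances fixed, and give no rate for the $o(1)$ term. It would be interesting to find sharp constants when $M$ grows. Optimality is in the worst case over instances with given distances, so a particular non-Gaussian noise law may allow a smaller constant. Adapting to such laws in high dimension, and finding an implementation suited to moderate $\delta$, are left open.

\appendices

\section{Proof of Lemma \ref{lem:closed} and further properties of $J$}\label{app:closed}

Everything in this appendix holds for any matrix size $k\ge1$. For $S\succ0$, let $\kappa(S)=\frac12(\tr S-k-\log\det S)$. This is the Kullback--Leibler (KL) divergence of $\mathcal N(0,S)$ from $\mathcal N(0,I)$.

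\begin{lemma}\label{lem:primal}
Let $\rho>0$, let $A$ be PSD, and let $B=bb^T$ with $b\in\R^{k\times\ell}$. Then
\[
J_\rho(A,B)=\min\Big\{\tfrac12\|p-b\|^2+\rho\,\kappa(S):\ p\in\R^{k\times\ell},\ S\succ0,\ pp^T+\rho S=A+\rho I\Big\},
\]
and the supremum that defines $J_\rho(A,B)$ is attained.
\end{lemma}
\begin{proof}
Put $G=A+\rho I$. Since $\Theta+\Theta^2(I-\Theta)^{-1}=\Theta(I-\Theta)^{-1}$,
\begin{equation}\label{eq:Phi2}
\Phi_\rho(\Theta;A,B)=\tfrac12\tr[\Theta G]-\tfrac12\tr[\Theta(I-\Theta)^{-1}B]+\tfrac\rho2\log\det(I-\Theta).
\end{equation}
For $\Theta\prec I$, maximizing concave functions of $p$ and of $S$ gives
\[
\tfrac12\tr[\Theta pp^T]-\tfrac12\|p-b\|^2\le\tfrac12\tr[\Theta(I-\Theta)^{-1}B],\qquad
\tfrac12\tr[\Theta S]-\kappa(S)\le-\tfrac12\log\det(I-\Theta).
\]
Equality holds in both when $S=(I-\Theta)^{-1}$ and $p=Sb$. Adding the first inequality to $\rho$ times the second shows that $\Phi_\rho(\Theta;A,B)\le\frac12\|p-b\|^2+\rho\kappa(S)$ for every feasible pair $(p,S)$.

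It remains to find $S\succ0$ with $SBS+\rho S=G$, because then $p=Sb$ is feasible and $\Theta=I-S^{-1}$ gives equality. Let
\[
X=G^{1/2}BG^{1/2},\qquad\tilde S=2\big(\rho I+(\rho^2I+4X)^{1/2}\big)^{-1}.
\]
Then $\tilde SX\tilde S+\rho\tilde S=I$, so $S=G^{1/2}\tilde SG^{1/2}$ works.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
Insert the optimal $\Theta$ into \eqref{eq:Phi2}. This gives
\[
2J_\rho(A,B)=\tr G+\tr B-\tr\tilde S^{-1}-\tr[\tilde SX]-\rho\log\det G-\rho\log\det\tilde S.
\]
The eigenvalues of $X$ are the $z_i$. Those of $\tilde S^{-1}$ and $\tilde SX$ are $(r_i+\rho)/2$ and $(r_i-\rho)/2$. This proves \eqref{eq:closed}.

Let $\rho\to0$ with $A,B$ convergent. The arguments of the scalar logarithms in \eqref{eq:closed}, including the eigenvalues of $A+\rho I$, lie between $\rho$ and a constant. So the logarithmic terms vanish, and the right side of \eqref{eq:closed} extends continuously to $\rho=0$ with value $\tr(A+B)-2\tr(A^{1/2}BA^{1/2})^{1/2}$. Since $\Phi_\rho$ increases to $\Phi_0$ as $\rho\downarrow0$, exchanging suprema shows that this value is $2J_0(A,B)$.

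Finally, $\max_U\langle aU,b\rangle$ is the sum of the singular values of $a^Tb$. For $A=aa^T$ and $B=bb^T$, this sum is $\tr(A^{1/2}BA^{1/2})^{1/2}$. This proves \eqref{eq:bures}.
\end{proof}

To treat all dimensions at once, we compactify the range of $\rho$. For a parameter $\eta\in(0,1]$ and $\rho=\eta^{-2}-1$, define
\begin{align*}
F_\eta(H;A,B)&=\Phi_\rho(\eta H;A/\eta,B/\eta)\\
&=\tfrac12\tr[H(A-B)]-\tfrac\eta2\tr[H^2(I-\eta H)^{-1}B]-\tfrac{1-\eta^2}{2\eta^2}\tr g(\eta H),
\end{align*}
and put $F_0(H;A,B)=\frac12\tr[H(A-B)]-\frac14\|H\|^2$. Since $g(z)=z^2/2+O(z^3)$, the function $F$ is jointly continuous in $(\eta,H,A,B)$ on the set where $\eta\in[0,1]$ and $\eta H\prec I$. Let $j_\eta(A,B)=\sup_{H:\eta H\prec I}F_\eta(H;A,B)$. Then $j_\eta(A,B)=J_\rho(A/\eta,B/\eta)$ for $\eta>0$, and $j_0(A,B)=\frac14\|A-B\|^2$.

We record three facts. First, $\Phi$ is linear in $(\rho,A,B)$, so for the values in \eqref{eq:scale},
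\begin{equation}\label{eq:rescale}
\Phi_d(\eta H;sA,sB)=L\,F_\eta(H;A,B),\qquad J_d(sA,sB)=L\,j_\eta(A,B).
\end{equation}
Second, $F_\eta$ is a linear function of $(A,B)$ plus a nonpositive term, so
\begin{equation}\label{eq:super}
F_\eta(H;yA,yB)\ge y\,F_\eta(H;A,B)\qquad\text{for }y\ge1.
\end{equation}
Third, $g(z)\le z^2$ for $|z|\le\frac12$, so
\begin{equation}\label{eq:Flow}
F_\eta(H;A,B)\ge\tfrac12\tr[H(A-B)]-\|H\|_{\op}^2\tr B-\tfrac12\|H\|^2\qquad\text{if }\|H\|_{\op}\le\tfrac12.
\end{equation}

\begin{lemma}\label{lem:j}
The function $j_\eta(A,B)$ is jointly continuous in $\eta\in[0,1]$ and PSD $A,B$. If $Q$ is a $k\times k$ matrix with $\|Q\|_{\op}\le1$, then $j_\eta(QAQ^T,QBQ^T)\le j_\eta(A,B)$.
\end{lemma}
\begin{proof}
Continuity at $\eta>0$ follows from Lemma~\ref{lem:closed}. Lower semicontinuity at $\eta=0$ follows from the continuity of $F$. For upper semicontinuity, let $\eta\downarrow0$ with $A,B$ convergent, so that $\eta\rho\to\infty$. Take $p=b$ and $S=I+(A-B)/(\eta\rho)$ in Lemma~\ref{lem:primal}, applied to $(A/\eta,B/\eta)$. Since $\eta^2\rho\to1$, we get
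\[
j_\eta(A,B)\le\rho\,\kappa(S)=\tfrac14\|A-B\|^2+o(1).
\]

By continuity, it suffices to prove the second claim for $J_\rho$ with $\rho>0$. If $(p,S)$ is feasible for $(A,b)$ in Lemma~\ref{lem:primal}, then $(Qp,\,QSQ^T+I-QQ^T)$ is feasible for $(QAQ^T,Qb)$. We have $\|Qp-Qb\|\le\|p-b\|$. Also $\kappa(QSQ^T+I-QQ^T)\le\kappa(S)$, by the data-processing inequality for the channel $y\mapsto Qy+\mathcal N(0,I-QQ^T)$.
\end{proof}

\section{Proof of Lemma \ref{lem:T}}\label{app:T}

Fix $\Gamma$ and $\min(d,k)$, and write $\Alt=\Alt_d(\Gamma)$. For $\eta\in[0,1]$, let
\[
\Psi_\eta(x)=\inf_{\Gamma'\in\Alt}j_\eta\big(\Omega(x,\Gamma),\Omega(x,\Gamma')\big),\qquad t_\eta=\inf\{|x|:\Psi_\eta(x)\ge1\}.
\]
For $\eta>0$ and $\rho=\eta^{-2}-1$ we have $t_\eta=\eta\,T^*_\rho(\Gamma)$. In particular, for the values in \eqref{eq:scale},
\begin{equation}\label{eq:ts}
T^*_{d/L}(\Gamma)\,L=t_\eta\,s.
\end{equation}
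We first prove two lemmas that provide test matrices against all alternatives. They are used again in the analysis of GBOC. The matrices $G$, $H$ and $H_0$ in them are symmetric.

\begin{lemma}\label{lem:uniform}
There are $\gamma_0,\epsilon_0\in(0,1]$, depending only on $\Gamma$, such that every $\Gamma'\in\Alt$ has a matrix $H_0$ with the following property. If $\eta\in[0,1]$, $\|H-H_0\|_\infty\le\epsilon_0$ and $\|G-\Gamma\|_\infty\le\epsilon_0$, then $\|H\|_{\op}\le\frac12$ and
\[
F_\eta\big(H;\Omega(\one,G),\Omega(\one,\Gamma')\big)\ge\gamma_0.
\]
\end{lemma}
\begin{proof}
Let $A=\Omega(\one,\Gamma)$, $\hat A=\Omega(\one,G)$, $B=\Omega(\one,\Gamma')$ and $D=\|A-B\|$. By separation, $D\ge D_0$ for some $D_0>0$ that does not depend on $\Gamma'$. Hence $\tr B+1\le C_0D$, where $C_0=(\tr A+1)/D_0+\sqrt k$.

Put $\theta=1/(32C_0)$ and $H_0=\theta(A-B)/D$. Choose $\epsilon_0$ so small that the hypotheses imply $\|H-H_0\|\le\theta/4$ and $\|\hat A-A\|\le D_0/8$. Then $\|H\|\le2\theta\le\frac12$, and
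\[
\tr[H(\hat A-B)]\ge\theta D-\theta D/4-2\theta D/8=\theta D/2.
\]
By \eqref{eq:Flow}, $F_\eta(H;\hat A,B)\ge\theta D/4-4\theta^2C_0D=\theta D/8$. Take $\gamma_0=\min(1,\theta D_0/8)$.
\end{proof}

\begin{lemma}\label{lem:robust}
Let $\eta_0\in[0,1]$ and $x\in(0,\infty)^M$ satisfy $\Psi_{\eta_0}(x)>1$. There are $\gamma_1,\epsilon_1,R>0$ such that every $\Gamma'\in\Alt$ has a matrix $H_0$, with $\|H_0\|_{\op}\le R$, with the following property. If $\eta\in[0,1]$ and
\[
\max\big\{|\eta-\eta_0|,\ \|x'-x\|_\infty,\ \|G-\Gamma\|_\infty,\ \|H-H_0\|_\infty\big\}\le\epsilon_1,
\]
then $\eta H\prec I$ and $F_\eta(H;\Omega(x',G),\Omega(x',\Gamma'))\ge1+\gamma_1$.
\end{lemma}
\begin{proof}
Let $\gamma_1=\min\{1,(\Psi_{\eta_0}(x)-1)/2\}$. First consider $H_0=-I/4$. For small $\epsilon_1$, the eigenvalues of $H$ lie in $[-0.3,-0.2]$, the matrix $\Omega(x',G)$ is bounded, and $W(x')\succeq\omega I$ for some $\omega>0$. By \eqref{eq:Flow}, the value of $F_\eta$ is at least $0.01\,\omega\tr\Gamma'$ minus a constant. So this $H_0$ works for all $\Gamma'$ with $\tr\Gamma'>R_1$, for some $R_1$.

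The remaining alternatives lie in the compact set $\mathcal K=\overline{\Alt}\cap\{\tr\Gamma'\le R_1\}$. By Lemma~\ref{lem:j}, each $\Gamma''\in\mathcal K$ satisfies $j_{\eta_0}(\Omega(x,\Gamma),\Omega(x,\Gamma''))\ge\Psi_{\eta_0}(x)$. So there is $H_0$ with $\eta_0H_0\prec I$ and $F_{\eta_0}(H_0;\Omega(x,\Gamma),\Omega(x,\Gamma''))>1+\gamma_1$. Both strict inequalities persist on a product neighborhood of $(\eta_0,x,\Gamma,H_0,\Gamma'')$. Finitely many of the corresponding neighborhoods of the points $\Gamma''$ cover $\mathcal K$. This yields a common $\epsilon_1$ and a common $R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:T}]
\textbf{Step 1: Basic properties.} By Lemma~\ref{lem:j}, $\Psi_\eta(x)$ is an infimum of continuous functions, so it is jointly upper semicontinuous in $(\eta,x)$. If $x\le x'$ coordinatewise and $x'$ is positive, then $Q=W(x)^{1/2}W(x')^{-1/2}$ has $\|Q\|_{\op}\le1$, so $\Psi_\eta(x)\le\Psi_\eta(x')$. By \eqref{eq:super}, $\Psi_\eta(yx)\ge y\Psi_\eta(x)$ for $y\ge1$.

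Lemma~\ref{lem:uniform} gives $\Psi_\eta(\one)\ge\gamma_0$, so $t_\eta\le M/\gamma_0$. The set $\{\Psi_\eta\ge1\}$ is closed and does not contain $0$. Hence $t_\eta$ is positive and is attained at some $x^*$. The vectors $(1+\alpha)(x^*+\alpha\one)$ with small $\alpha>0$ show that
\begin{equation}\label{eq:strict}
t_\eta=\inf\big\{|x|:x\in(0,\infty)^M,\ \Psi_\eta(x)>1\big\}.
\end{equation}

\textbf{Step 2: Continuity of $t_\eta$ on $[0,1]$.} Let $\eta\to\eta_0$. The minimizers are bounded, and each of their limit points $x$ has $\Psi_{\eta_0}(x)\ge1$. So $\liminf t_\eta\ge t_{\eta_0}$. Conversely, if $x$ is positive and $\Psi_{\eta_0}(x)>1$, then Lemma~\ref{lem:robust} gives $\Psi_\eta(x)>1$ for $\eta$ near $\eta_0$. By \eqref{eq:strict}, $\limsup t_\eta\le t_{\eta_0}$.

Thus $T^*_\rho$ is finite, positive and continuous, and $T^*_\rho/\sqrt{1+\rho}\to t_0$ as $\rho\to\infty$. Since $\Psi_0(yw)=\frac{y^2}4\inf_{\Gamma'}\|\Omega(w,\Gamma-\Gamma')\|^2$, we have $t_0=T^*_{\rm hd}(\Gamma)$. This proves part 3.

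\textbf{Step 3: Strict monotonicity.} Let $0\le\rho'<\rho''<\rho$, and let $x$ attain $T^*_\rho$. Put $A=\Omega(x,\Gamma)$ and $B=\Omega(x,\Gamma')$ with $\Gamma'\in\Alt$. Let $\Theta$ attain $J_\rho(A,B)\ge1$. By \eqref{eq:Phi},
\[
\|\Theta\|\,\|A-B\|\ge2,\qquad J_{\rho''}(A,B)\ge1+\tfrac{\rho-\rho''}2\tr g(\Theta).
\]
The function $g$ is convex and vanishes only at $0$. So $J_{\rho''}(A,B)-1$ is bounded away from zero as long as $\tr B$ is bounded. Moreover, $\Phi_{\rho''}(-I;A,B)$ equals $\frac14\tr B$ minus a constant, and so exceeds $2$ when $\tr B$ is large. Therefore $\psi_{\rho''}(x,\Gamma)>1$. For $y<1$ close to $1$,
\[
\psi_{\rho'}(yx,\Gamma)=y\,\psi_{\rho'/y}(x,\Gamma)\ge y\,\psi_{\rho''}(x,\Gamma)\ge1.
\]
Hence $T^*_{\rho'}<T^*_\rho$, which completes part 1.

\textbf{Step 4: The value at $\rho=0$.} By \eqref{eq:W} and \eqref{eq:bures},
\[
J_0\big(\Omega(x,\Gamma(\mu)),\Omega(x,\Gamma(\lambda))\big)=\min_{U\in O(d),\,z}\ \tfrac12\sum_mx_m\|\mu_m-\lambda_mU-z\|^2.
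\]
The set of alternative $\lambda$ is invariant under rigid motions. So $\psi_0(x,\Gamma)=\inf_\lambda\frac12\sum_mx_m\|\mu_m-\lambda_m\|^2$. This is homogeneous of degree one in $x$, and part 2 follows.

\textbf{Step 5: Three arms.} The quantity $\|\Omega(w,\Gamma-\Gamma')\|$ does not depend on the labeling of the arms. Indeed, its square is $\tr[(\{\mathrm{diag}(w)-ww^T\}\{\mu\mu^T-\lambda\lambda^T\})^2]$ for realizations $\mu$ and $\lambda$. Label the arms so that $\|\mu_1-\mu_3\|<\|\mu_2-\mu_3\|\le\|\mu_1-\mu_2\|$. Then $\Delta=\Gamma_{22}-\Gamma_{11}$.

In an alternative $\Gamma'$, the pair $\{1,3\}$ is not strictly the closest. So $\tr[Q(\Gamma-\Gamma')]\ge\Delta$ for $Q=vv^T-e_1e_1^T$, where $v=e_2$ or $v=e_1-e_2$. For uniform $w$, the matrix $W(w)^{-1}$ has diagonal entries $6$ and off-diagonal entries $3$. In both cases $\|W(w)^{-1/2}QW(w)^{-1/2}\|^2=36+36-2\cdot9=54$. The Cauchy--Schwarz inequality gives $\|\Omega(w,\Gamma-\Gamma')\|^2\ge\Delta^2/54$.

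For the converse, let $\Gamma'$ be $\Gamma$ with both diagonal entries replaced by their average. It is positive definite, and it is the limit of the alternatives $\Gamma'-\alpha e_2e_2^T$ as $\alpha\downarrow0$. For any $w\in\mathcal P_3$ and $W=W(w)$,
\[
\|\Omega(w,\Gamma-\Gamma')\|^2=\frac{\Delta^2}4\big(W_{11}^2+W_{22}^2-2W_{12}^2\big)=\frac{\Delta^2}4\big[w_3^2(w_1-w_2)^2+2w_1w_2w_3\big].
\]
For fixed $w_3$, the bracket is affine in $(w_1-w_2)^2$. It is at most $2/27$ when $w_1=w_2$, and at most $1/16<2/27$ when $w_1w_2=0$. So the expression is at most $\Delta^2/54$, and $T^*_{\rm hd}=2\sqrt{54}/\Delta=6\sqrt6/\Delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first prove a strong converse for testing one orbit of $O(d)$ against another from a fixed sample. We then reduce an adaptive algorithm to finitely many such tests.

Let $\Xi$ be a $k\times d$ matrix of independent standard Gaussians, and let $U$ be an independent Haar-distributed element of $O(d)$. For $a\in\R^{k\times d}$, let $\mathsf P_a$ be the law of $aU+\Xi$.

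\begin{lemma}\label{lem:converse}
Fix any $k\ge1$. Consider a sequence of tuples $(L,d,a,b,\varphi)$, where $a,b\in\R^{k\times d}$ and $\varphi:\R^{k\times d}\to[0,1]$ is measurable. Suppose that
\[
L\to\infty,\qquad\|a\|^2+\|b\|^2=O(s),\qquad\limsup\frac{J_d(aa^T,bb^T)}L<1,\qquad\int\varphi\,d\mathsf P_b\le2e^{-L}.
\]
Then $\int\varphi\,d\mathsf P_a\to0$.
\end{lemma}
\begin{proof}
By passing to subsequences, we may assume that $d/L$ converges in $[0,\infty]$. Constants in this proof may depend on the sequence. Put $h=L+d$, so that $s=\sqrt{Lh}\le h$. Let $A=aa^T$, $B=bb^T$ and $G=A+dI$. Define
\[
\mathcal T=\big\{Y\in\R^{k\times d}:\|YY^T-G\|\le L^{1/4}\sqrt h\big\}.
\]
This set is invariant under $Y\mapsto YU$. Since $\tr G=O(h)$, it lies in a centered ball of radius $C_1\sqrt h$.

\textbf{Step 1: $\mathcal T$ is typical.} Let $Y=p+S^{1/2}\Xi$, where $pp^T+dS=G$ and $\|S\|_{\op}=O(1)$. Then
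\[
YY^T-G=p\,\Xi^TS^{1/2}+S^{1/2}\Xi p^T+S^{1/2}(\Xi\Xi^T-dI)S^{1/2}.
\]
We have $\EE\|p\,\Xi^T\|^2=k\|p\|^2\le k\tr G$ and $\EE\|\Xi\Xi^T-dI\|^2=k(k+1)d$. Hence $\EE\|YY^T-G\|^2=O(h)$, and Markov's inequality gives $\PP[Y\in\mathcal T]\to1$. The case $p=a$, $S=I$ shows that $\mathsf P_a(\mathcal T)\to1$.

\textbf{Step 2: A lower bound on $\mathsf P_b(\mathcal T)$.} Let $\mathsf R$ be the law of $p+S^{1/2}\Xi$. Its KL divergence from the law of $b+\Xi$ is $\mathsf D=\frac12\|p-b\|^2+d\kappa(S)$. We choose $(p,S)$ as follows.
\begin{itemize}
\item If $\lim d/L>0$, take the minimizer in Lemma~\ref{lem:primal} with $\rho=d$. Then $\mathsf D=J_d(A,B)$. The matrix $S\preceq I+A/d$ is bounded, because $s=O(d)$.
\item If $d/L\to0$, take $S=I$ and $p=aU_0$, with $U_0$ optimal in \eqref{eq:bures}. Then $\mathsf D=LJ_0(A/L,B/L)$. The matrices $A/L$ and $B/L$ are bounded, so Lemma~\ref{lem:closed} gives $\mathsf D=LJ_{d/L}(A/L,B/L)+o(L)=J_d(A,B)+o(L)$.
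\end{itemize}
In both cases $\mathsf R(\mathcal T)\to1$ by Step 1. By invariance, $\PP[b+\Xi\in\mathcal T]=\mathsf P_b(\mathcal T)$. The data-processing inequality gives $\mathsf D\ge\mathsf R(\mathcal T)\log(1/\mathsf P_b(\mathcal T))-\log2$. So there is $\gamma>0$ such that, eventually,
\begin{equation}\label{eq:PbT}
\mathsf P_b(\mathcal T)\ge e^{-(1-\gamma)L}.
\end{equation}

\textbf{Step 3: The log-likelihood ratio is Lipschitz.} Let $f_a(Y)=\log\EE_U\exp\langle aU,Y\rangle$. Then
\[
\Lambda(Y):=\log\frac{d\mathsf P_a}{d\mathsf P_b}(Y)=f_a(Y)-f_b(Y)-\tfrac12\big(\|a\|^2-\|b\|^2\big).
\]
The function $f_a$ is convex and invariant under $Y\mapsto YU$. It is nonnegative by Jensen's inequality. We claim that
\begin{equation}\label{eq:fa}
f_a(Y)\le\min\Big\{\|a\|\,\|Y\|,\ \frac{\|a\|^2\|Y\|^2}{2d}\Big\}.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. For the second, let $\omega$ be uniform on the unit sphere of $\R^d$. Its first coordinate is symmetric, and
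\[
\EE\,\omega_1^{2i}=\frac{(2i-1)!!}{d(d+2)\cdots(d+2i-2)}\le\frac{(2i-1)!!}{d^i}.
\]
So $\EE e^{t\omega_1}\le e^{t^2/(2d)}$. Thus, for the rows $a_i$ and $Y_i$, the variable $\langle a_iU,Y_i\rangle$ is sub-Gaussian with parameter $\sigma_i=\|a_i\|\|Y_i\|/\sqrt d$. By H\"older's inequality, the sum over $i$ is sub-Gaussian with parameter $\sum_i\sigma_i\le\|a\|\|Y\|/\sqrt d$. This proves \eqref{eq:fa}.

On the ball of radius $2C_1\sqrt h$ we therefore have $0\le f_a\le Cs$. Here we use the first bound in \eqref{eq:fa} if $d\le L$, and the second if $d>L$. A convex function with values in $[0,Cs]$ on this ball is Lipschitz on the concentric ball of half the radius, with constant $Cs/(C_1\sqrt h)=O(\sqrt L)$. The same holds for $f_b$, and hence for $\Lambda$.

\textbf{Step 4: $\Lambda$ is almost constant on $\mathcal T$.} Let $Y\in\mathcal T$ and $G'=YY^T$. Let $v$ be a unit eigenvector of $G'^{1/2}-G^{1/2}$, with eigenvalue $\theta$. Then
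\[
v^T(G'-G)v=\theta\,v^T(G'^{1/2}+G^{1/2})v.
\]
The last quadratic form is at least $\max(|\theta|,\sqrt d)$, because $G\succeq dI$. Hence $|\theta|\max(|\theta|,\sqrt d)\le L^{1/4}\sqrt h$. If $d\le L$, this gives $\theta^2\le\sqrt2L^{3/4}$. If $d>L$, it gives $|\theta|\le\sqrt2L^{1/4}$. In both cases $\|G'^{1/2}-G^{1/2}\|=O(L^{3/8})$.

For $Y,Y'\in\mathcal T$, applying \eqref{eq:bures} with $\ell=d$ and then with $\ell=k$ yields
\[
\min_{U\in O(d)}\|YU-Y'\|\le\big\|(YY^T)^{1/2}-(Y'Y'^T)^{1/2}\big\|=O(L^{3/8}).
\]
By Step 3 and invariance, $\sup_{\mathcal T}\Lambda-\inf_{\mathcal T}\Lambda=O(L^{7/8})$.

\textbf{Step 5: Conclusion.} We have $1\ge\mathsf P_a(\mathcal T)\ge e^{\inf_{\mathcal T}\Lambda}\,\mathsf P_b(\mathcal T)$. By \eqref{eq:PbT} and Step 4, $\sup_{\mathcal T}\Lambda\le(1-\gamma)L+O(L^{7/8})$. Therefore
\[
\int\varphi\,d\mathsf P_a\le\mathsf P_a(\mathcal T^c)+2e^{-L}\,e^{\sup_{\mathcal T}\Lambda}\to0.\qedhere
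\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $n\in\mathbb N^M$, consider the event
\[
\mathcal E_n=\{N_m(\tau_\delta)\le n_m\text{ for all }m,\ \hat\bc=\mathcal C(\Gamma)\}.
\]
It is determined by the first $n_m$ samples of each arm $m$ and by the internal randomness of the algorithm. We claim that
\begin{equation}\label{eq:level}
\PP_\lambda[\mathcal E_n]\le\delta\qquad\text{whenever }\Gamma(\lambda)\in\Alt_d(\Gamma).
\end{equation}
For separated $\Gamma(\lambda)$ this is the $\delta$-PC property. The left side is continuous in $\lambda$, so it suffices to approximate any alternative $\lambda$ by separated alternatives.

Evaluated at $\lambda$ and the partition $\mathcal C(\Gamma)$, we have $d_{\rm INTRA}\ge d_{\rm INTER}$. Let $D$ be a cluster with at least two arms that attains $d_{\rm INTRA}$. Let the arms $i,j$ attain $d_{\rm INTER}$, with $j\notin D$. If $\lambda_i\ne\lambda_j$, move $\lambda_j$ slightly toward $\lambda_i$. Otherwise, perturb the arms of $D$ to distinct points while keeping $\lambda_j=\lambda_i$. In both cases we get $d_{\rm INTRA}>d_{\rm INTER}$. A further small perturbation makes all distances distinct and yields a separated alternative. This proves \eqref{eq:level}.

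\emph{Part 1.} Suppose that the claim fails. By \eqref{eq:ts}, there is a sequence of $\delta\to0$, dimensions $d$ and $\delta$-PC algorithms such that $\PP_\mu[\tau_\delta<(1-\epsilon)t_\eta s]>\epsilon$ for all realizations $\mu$ of $\Gamma$. Pass to a subsequence along which $\min(d,k)$ is constant and $\eta\to\eta_0$. Put $t=(1-\epsilon/2)t_{\eta_0}$. By the continuity of $t_\eta$, eventually
\begin{equation}\label{eq:contra}
\PP_\mu[\tau_\delta\le ts]>\epsilon\qquad\text{for all realizations }\mu\text{ of }\Gamma.
\end{equation}

Using a fine grid, choose a finite set $\mathcal X\subset(0,\infty)^M$ such that $|x|<t_{\eta_0}$ for all $x\in\mathcal X$, and such that every nonnegative vector with sum at most $t$ is coordinatewise below some $x\in\mathcal X$. Write $n(x)=\lceil sx\rceil$, coordinatewise. Then
\begin{equation}\label{eq:cover}
\PP_\mu[\tau_\delta\le ts]\le\delta+\sum_{x\in\mathcal X}\PP_\mu[\mathcal E_{n(x)}].
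\end{equation}

Fix $x\in\mathcal X$ and $n=n(x)$. Since $|x|<t_{\eta_0}$, there is $\Gamma'\in\Alt$ with $j_{\eta_0}(\Omega(x,\Gamma),\Omega(x,\Gamma'))<1$. Take realizations $\mu$ of $\Gamma$ and $\lambda$ of $\Gamma'$ in $\R^d$, with the same $\mu$ for all $x$. Put $a=W(n)^{1/2}E\mu$ and $b=W(n)^{1/2}E\lambda$. Then $\|a\|^2+\|b\|^2=O(s)$. By \eqref{eq:rescale} and Lemma~\ref{lem:j}, $\lim J_d(aa^T,bb^T)/L<1$.

The matrix $\bar X$ of sample means is sufficient. It is in linear bijection with the pair
\[
Y=W(n)^{1/2}E\bar X,\qquad Y_0=n^T\bar X/|n|.
\]
So the conditional probability of $\mathcal E_n$ given $\bar X$ is a function $\phi(Y,Y_0)\in[0,1]$ that does not depend on the means. Since $E\one=0$, the Gaussian variables $Y$ and $Y_0$ are independent.

Let $\bar\PP_\mu$ be the law obtained by drawing the means as $\mu U+\one v^T$, where $U$ is Haar and $v\sim\mathcal N(0,R^2I)$ is independent of $U$. Define $\bar\PP_\lambda$ in the same way. Under $\bar\PP_\mu$ and given $U$, the matrix $Y$ has the law of $aU+\Xi$. The vector $Y_0$ is then independent of $Y$ and Gaussian, with mean $n^T\mu U/|n|$ and covariance $(R^2+1/|n|)I$.

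As $R\to\infty$, the total variation distance between this law of $Y_0$ and the centered law $\mathsf N=\mathcal N(0,(R^2+1/|n|)I)$ tends to zero, uniformly in $U$. For each term of the sequence, choose $R$ so large that this distance is at most $\delta$, for both $\mu$ and $\lambda$ and for all $x\in\mathcal X$. Put $\varphi(Y)=\int\phi(Y,y)\,\mathsf N(dy)$. By \eqref{eq:level},
\[
\int\varphi\,d\mathsf P_b\le\bar\PP_\lambda[\mathcal E_n]+\delta\le2\delta,\qquad
\bar\PP_\mu[\mathcal E_n]\le\int\varphi\,d\mathsf P_a+\delta.
\]
Lemma~\ref{lem:converse} now gives $\bar\PP_\mu[\mathcal E_{n(x)}]\to0$ for each $x\in\mathcal X$. Averaging \eqref{eq:cover} over the random means, we get $\bar\PP_\mu[\tau_\delta\le ts]\to0$. This contradicts \eqref{eq:contra}.

\emph{Part 2.} Let $r>0$ be the largest distance between two means, and let $m$ be an arm whose cluster is not a singleton. Replace $\mu_m$ by $\mu_m+3r\omega$, for any unit vector $\omega$. Arm $m$ is then at distance at least $2r$ from every other arm, so SLINK leaves it as a singleton. Each such instance is therefore an alternative.

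By Lemma~\ref{lem:j} for $1\times1$ matrices, there is $\alpha>0$ such that $j_\eta(0,9r^2\alpha)\le\frac12$ for all $\eta\in[0,1]$. Consider any sequence of $\delta\to0$, dimensions, realizations $\mu$ and $\delta$-PC algorithms. Put $n_0=\lceil\alpha s\rceil$ and $Y=\sqrt{n_0}(\bar X_m-\mu_m)$, where $\bar X_m$ is based on $n_0$ samples. With the other means held fixed, the conditional probability $\varphi(Y)$ of $\mathcal E_{n_0\one}$ given $Y$ does not depend on the mean of arm $m$.

Apply Lemma~\ref{lem:converse} with one row, $a=0$ and $\|b\|^2=9r^2n_0$. Its hypotheses hold by \eqref{eq:rescale} and \eqref{eq:level}. We obtain $\PP_\mu[\tau_\delta\le\alpha s]\le\delta+\PP_\mu[\mathcal E_{n_0\one}]\to0$. The sequence was arbitrary, so part 2 holds with $c=\alpha/2$.
\end{proof}

\section{Proof of Lemma \ref{lem:mgf}}\label{app:mgf}

\begin{proof}
\textbf{Step 1: Reduction to Gaussian arms.} We have $\hG(n)=E\hat GE^T$, where $\hat G_{mm'}=\langle\bar X_m,\bar X_{m'}\rangle$ for $m\ne m'$, and
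\[
\hat G_{mm}=\|\bar X_m\|^2-\frac{V_m}{n_m}=\frac1{n_m(n_m-1)}\sum_{i\ne i'}\langle X_{m,i},X_{m,i'}\rangle.
\]
Thus $f=\Phi_d(\Theta;\Omega(n,\hG(n)),\Omega(n,\Gamma))$ is affine in each single sample when the others are fixed. Condition on the others and apply the sub-Gaussian inequality. This shows that $\EE e^f$ does not decrease when $X_{m,i}$ is replaced by an independent $\mathcal N(\mu_m,I)$ vector. Replacing the samples one at a time, we may assume that the arms are Gaussian.

\textbf{Step 2: The Gaussian case.} Let $W=W(n)$, $a=W^{1/2}E\mu$ and $B=aa^T=\Omega(n,\Gamma)$. Let $v_m=W^{1/2}e_m/\sqrt{n_m}$. Then $\sum_mv_mv_m^T=I$, so $\|v_m\|\le1$. The matrix $Y=W^{1/2}E\bar X$ has the law of $a+\Xi$. By \eqref{eq:est},
\[
\Omega(n,\hG(n))+dI=YY^T-\sum_m(V_m-d)\,v_mv_m^T.
\]
Put $\theta_m=v_m^T\Theta v_m$. By \eqref{eq:Phi2},
\[
f=\Big(\tfrac12\tr[\Theta YY^T]-\tfrac12\tr[\Theta(I-\Theta)^{-1}B]+\tfrac d2\log\det(I-\Theta)\Big)-\tfrac12\sum_m\theta_m(V_m-d).
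\]
A Gaussian integral, column by column, shows that the exponential of the term in parentheses has mean one. The variables $(n_m-1)V_m$ are chi-square with $d(n_m-1)$ degrees of freedom. They are independent of each other and of $Y$. Since $|\theta_m|\le\|\Theta\|_{\op}\le(n_m-1)/2$,
\[
\log\EE e^f=\sum_m\frac{d(n_m-1)}2\,g\Big(\frac{-\theta_m}{n_m-1}\Big)\le\sum_m\frac{d\,\theta_m^2}{2(n_m-1)}\le\frac{Md\,\|\Theta\|_{\op}^2}{2(n_0-1)}.\qedhere
\]
\end{proof}

We also need the following consequence.

\begin{lemma}\label{lem:conc}
There is $c_0=c_0(\Gamma)>0$ such that, for every sub-Gaussian instance with Gram matrix $\Gamma$, all $\epsilon\in(0,1]$ and $y>0$, and every deterministic $n$ with $n_0=\min_mn_m\ge\max(2,ys)$,
\[
\PP\big[\|\hG(n)-\Gamma\|_\infty>\epsilon\big]\le2k^2\exp\big(-c_0\,\epsilon^2L\min(y,y^2)\big).
\]
\end{lemma}
\begin{proof}
Let $Q=\pm\frac12(e_ie_j^T+e_je_i^T)$ with $i,j\in[k]$. Let $\Sigma=W(n)^{-1}$, so that $\Sigma\preceq EE^T/n_0\preceq(M/n_0)I$. For $0<\theta\le n_0/(2M)$, put $\Theta=\theta\,\Sigma^{1/2}Q\Sigma^{1/2}$. Then $\|\Theta\|\le\theta M/n_0\le\frac12$. Hence $\tr g(\Theta)\le\|\Theta\|^2$, and
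\[
\tfrac12\tr[\Theta^2(I-\Theta)^{-1}\Omega(n,\Gamma)]\le\theta^2\tr[Q\Sigma Q\Gamma]\le\theta^2M\tr\Gamma/n_0.
\]
With $C_2=M^3+M\tr\Gamma$, Lemma~\ref{lem:mgf} gives
\[
\log\EE\exp\big(\tfrac\theta2\tr[Q(\hG(n)-\Gamma)]\big)\le C_2\,\theta^2\,\frac{n_0+d}{n_0^2}.
\]
The choice $\theta=\epsilon n_0^2/(4C_2(n_0+d))$ is admissible, and Markov's inequality yields
\[
\PP\big[\tr[Q(\hG(n)-\Gamma)]>\epsilon\big]\le\exp\Big(-\frac{\epsilon^2n_0^2}{16C_2(n_0+d)}\Big).
\]
Finally,
\[
\frac{n_0^2}{n_0+d}\ge\frac{y^2L(L+d)}{ys+d}\ge\frac{y^2L}{y+1}\ge\frac L2\min(y,y^2).
\]
A union bound over $Q$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:pc}}\label{app:pc}

The matrix $\hG(n)$ is defined for every $n$ from the array $(X_{m,i})$, whether or not the algorithm reaches $n$. All union bounds below are over deterministic $n$.

\begin{proof}
\textbf{Error probability.} Suppose that the algorithm stops at $n$ with $\hat\bc\ne\mathcal C(\Gamma)$. Then the true $\Gamma$ takes part in the infimum that defines $Z_{\hat\bc}$. So some $H\in\mathcal H(n)$ satisfies
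\begin{equation}\label{eq:bad}
\Phi_d\big(\eta H;\Omega(n,\hG(n)),\Omega(n,\Gamma)\big)\ge\beta(n).
\end{equation}
Fix $n\in(u\mathbb N)^M$ and $H\in\mathcal H(n)$. We have $\|\eta H\|_{\op}\le q\le(u-1)/2$, $u-1\ge s/q$ and $d\eta^2\le L\le s$. So Lemma~\ref{lem:mgf} applies, and its right side is at most $Mq^3$. By Markov's inequality, \eqref{eq:bad} has probability at most $\delta\,(q\,\ell(n))^{-M^2-1}$.

For each integer $\ell\ge M\ge3$, at most $\ell^{M-1}$ vectors $n$ have $\ell(n)=\ell$. For each of them, $\mathcal H(n)$ has at most $(2q\ell+1)^{M(M-1)/2}\le(q\ell)^{M(M-1)}$ elements. Hence the error probability is at most
\[
\delta\sum_{\ell\ge3}\ell^{M-1}(q\ell)^{M(M-1)}(q\ell)^{-M^2-1}\le\delta\sum_{\ell\ge3}\ell^{-2}\le\delta.
\]

\textbf{Finite stopping time.} Let $\Gamma$ be separated. For $i\ge1$, let $\mathcal B_i$ be the event $\{Z(n^{(i)},\hG(n^{(i)}))<\beta(n^{(i)})\}$. Write $n^{(i)}=y_is\one$, where $y_i=2^iq^2u/s\ge2^iq$.

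Suppose that $2^iq\ge1/\epsilon_0$, with $\epsilon_0$ from Lemma~\ref{lem:uniform}. Rounding the entries of the matrix $H_0$ of that lemma to multiples of $1/\ell(n^{(i)})$ changes them by at most $\epsilon_0$, and yields an element of $\mathcal H(n^{(i)})$. By \eqref{eq:rescale} and \eqref{eq:super},
\[
\|\hG(n^{(i)})-\Gamma\|_\infty\le\epsilon_0\quad\Longrightarrow\quad Z_{\mathcal C(\Gamma)}\big(n^{(i)},\hG(n^{(i)})\big)\ge\gamma_0\,y_iL\ge\gamma_0\,2^iq\,L.
\]
Since $q^3\le8L$, $L\ge1$ and $\ell(n^{(i)})=M2^iq^2$, we have $\beta(n^{(i)})\le CL\log(2^iq)$. So, by Lemma~\ref{lem:conc}, there is $C_3=C_3(\Gamma)$ such that
\begin{equation}\label{eq:fallback}
\PP[\mathcal B_i]\le2k^2\exp\big(-c_0\epsilon_0^2\,2^iL\big)\qquad\text{whenever }2^iq\ge C_3.
\end{equation}
We have $\tau_\delta\le|n^{(1)}|+\sum_{i\ge1}|n^{(i+1)}|\,1_{\mathcal B_i}$ and $|n^{(i)}|=M2^iq^2u$. Hence $\EE[\tau_\delta]<\infty$.
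\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Consider a sequence of $\delta\to0$, dimensions $d\ge\rank\Gamma$, and sub-Gaussian instances with Gram matrix $\Gamma$. By passing to a subsequence, assume that $\min(d,k)$ is constant and $\eta\to\eta_0$. In view of \eqref{eq:ts}, and since $t_\eta\to t_{\eta_0}>0$, it suffices to prove that $\limsup\EE[\tau_\delta]/s\le t_{\eta_0}$. By \eqref{eq:strict}, it suffices in turn to prove that
\[
\limsup\EE[\tau_\delta]/s\le|x|\qquad\text{for every }x\in(0,\infty)^M\text{ with }\Psi_{\eta_0}(x)>1.
\]
Fix such an $x$.

\textbf{Step 1: A good allocation.} Along the sequence, $q\to\infty$ and $u/s\le1/q+(2q+1)/L\to0$. Let $n^x=u\lceil sx/u\rceil$, coordinatewise. Then $n^x/s\to x$ and $\ell(n^x)\to\infty$. Since $q^2u\ge qs$, eventually $n^x\in\mathcal N$, and so $\beta(n^x)=L+o(L)$.

Apply Lemma~\ref{lem:robust}. Its matrices $H_0$ are bounded by $R$. So, eventually, each of them is within $\epsilon_1$ of an element of $\mathcal H(n^x)$, obtained by rounding. Eventually also $|\eta-\eta_0|$, $\|n^x/s-x\|_\infty$ and $3/q$ are at most $\epsilon_1$. By \eqref{eq:rescale},
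\begin{equation}\label{eq:plan}
Z(n^x,G)\ge(1+\gamma_1)L\ge\beta(n^x)\qquad\text{for all symmetric }G\text{ with }\|G-\Gamma\|_\infty\le3/q.
\end{equation}

\textbf{Step 2: The plan succeeds with high probability.} Let $\mathcal E$ be the event that $\|\hG(n)-\Gamma\|_\infty\le1/q$ for all $n\in\mathcal N$. Lemma~\ref{lem:conc} with $y=\epsilon=1/q$ gives
\[
\PP[\mathcal E^c]\le2k^2q^{2M}\exp(-c_0L/q^4).
\]
Since $q\le2L^{1/5}$, we have $q^2\,\PP[\mathcal E^c]\to0$.

On $\mathcal E$, every $G$ within $2/q$ of $\widetilde\Gamma$ is within $3/q$ of $\Gamma$. So $n^x$ is safe by \eqref{eq:plan}. The vector $n$ chosen in Line 4 is therefore safe and satisfies $|n|\le|n^x|$. Moreover, $\|\hG(n)-\widetilde\Gamma\|_\infty\le2/q$ on $\mathcal E$. By the definition of a safe vector, the algorithm stops at $n$.

\textbf{Step 3: The expectation.} By Step 2,
\[
\tau_\delta\le|n^x|+|n^{(1)}|\,1_{\mathcal E^c}+\sum_{i\ge1}|n^{(i+1)}|\,1_{\mathcal B_i}.
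\]
Eventually $u\le s$ and $q\ge C_3$, so \eqref{eq:fallback} holds for all $i\ge1$. Hence
\[
\frac{\EE[\tau_\delta]}s\le\frac{|n^x|}s+2Mq^2\,\PP[\mathcal E^c]+4Mk^2q^2\sum_{i\ge1}2^i\exp\big(-c_0\epsilon_0^2\,2^iL\big).
\]
The right side tends to $|x|$.
\end{proof}

\section{Proof of Theorem \ref{thm:atboc}}\label{app:atboc}

\begin{proof}
If $\bar X_m$ is the mean of the first $n$ samples of arm $m$, then $n\|\bar X_m-\mu_m\|^2$ is chi-square with $d$ degrees of freedom. It exceeds $1.1d$ with probability at most $e^{-cd}$. So, outside an event of probability at most $Md^2e^{-cd}$, it is at most $1.1d$ for all $m\in[M]$ and all $n\le d^2$. We work outside this event.

Every partition into $K$ clusters is the SLINK partition of some configuration on a line, and shrinking a configuration does not change its partition. Hence the constant configuration $\lambda_m\equiv\mu_M$ is a limit of alternatives to any $\hat\mu(t)$. Also
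\[
\|\hat\mu_m(t)-\mu_M\|^2\le1.1\,\|\hat\mu_m(t)-\mu_m\|^2+11\tr\Gamma.
\]
For $t\le d^2$, the left side of \eqref{eq:atboc} is therefore at most
\[
\sum_{m:N_m(t)\ge1}0.605\,d+5.5\,t\tr\Gamma\ \le\ \frac78\,d\sum_m\log(N_m(t)+1)+5.5\,t\tr\Gamma,
\]
because $0.605<\frac78\log2$. We have $\sum_m\log(N_m(t)+1)\ge\log(t+1)$. So stopping at a time $1\le t\le d^2$ requires
\[
44\,t\tr\Gamma\ge d\log(t+1).
\]
This first gives $t\ge d\log2/(44\tr\Gamma)$. Substituting back gives $t\ge(1-o(1))\,d\log d/(44\tr\Gamma)$. If instead $\tau_\delta>d^2$, the claimed bound is immediate for large $d$.
\end{proof}

\end{document}
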